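# A Square-Root Law for the Controller Memory in Cooperative Output Regulation of Discrete-Time Linear Multi-agent Systems with a Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many states a linear time-invariant distributed control law needs for the cooperative output regulation of discrete-time linear followers with a common input delay $r$. The followers and the static graph are fixed, standard solvability assumptions are imposed, and $r\to\infty$. Apart from an $o(r)$ term, each strongly connected component of the follower graph needs of the order of $r\min\{1,\max_\lambda\sqrt{g(\lambda)}\ln|\lambda|\}$ states. Here $\lambda$ ranges over the unstable eigenvalues in the component, and $g(\lambda)$ is the total geometric multiplicity. The lower constant is absolute. The upper constant depends only on the number of distinct arguments of the eigenvalues on or outside the unit circle. In particular, $N$ identical single-input followers with spectral radius $\rho>1$ need of the order of $rN\min\{1,\ln\rho\}$ states on an acyclic graph, but only $r\min\{1,\sqrt N\ln\rho\}$ on a strongly connected one. The same estimate gives the least order of a stabilizing controller for any stabilizable and detectable multivariable plant with a long common input delay.

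## I. Introduction

In cooperative output regulation, a group of followers must track the signal of a leader and reject disturbances, although each follower hears only its neighbors. The problem grew out of the regulator theory of a single plant [1], and was solved for continuous-time linear followers by the distributed observer approach in [2].

Discrete-time followers with input delays were treated by Yan and Huang [3]. The dimension of their control law does not depend on the delays. Their result rests on the assumption that every follower is stabilizable by a memoryless state feedback in spite of the delays. For a single input delay of any length, this is true if the follower is stabilizable and has no eigenvalue outside the unit circle [4]. It leaves open how large the control law must be when the followers are exponentially unstable.

Upper bounds are classical. A predictor, see for example [5], stores the last $r$ values of every input, so $N$ single-input followers use $Nr$ states. The theorem of Brasch and Pearson [6], applied to the plant augmented by its delay line, gives a centralized controller of order $r+O(1)$. Recent designs such as [7] also use a memory proportional to the delay, and note that this is a property of the implementation and not a lower bound. A lower bound on the order is known for single-loop all-pole plants [8]. The delay margin of [9] concerns a different question, since it allows any order but requires one controller to work for an interval of delays. We know of no published result that determines the necessary order for multivariable plants or networks with a long delay.

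In this paper, we give matching upper and lower bounds, up to constant factors, for linear time-invariant control laws and a common input delay $r\to\infty$. The answer has two features that do not occur in a single loop. First, the memory adds up over the strongly connected components of the graph, not over the followers. Second, within a component, an unstable eigenvalue of geometric multiplicity $g$ costs about $\sqrt g$ times as much as a simple one, until the cost reaches the order of $r$. Thus, when $N$ is large and $\sqrt N\ln\rho$ is small, both the best follower-by-follower design and the bound from [6] exceed the necessary memory by an arbitrarily large factor. The lower bound holds even if the controller may use its own state delayed by $r$ steps at no charge, as in [3].

The first two steps of the lower bound adapt ideas of Turán's power sum method [10] and Beurling's projection argument [11]. The square root comes from a further step based on Harnack's inequality. The upper bound connects the input channels in a chain and approximates a zero-free function by expansions that run in both directions along the chain. The distributed observer and the feedforward structure are those of [3].

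Section II states the problem. Section III contains three lemmas on the closed-loop characteristic function, from which Section IV derives the main results. Section V gives an example, and Section VI concludes.

**Notation.** $\mathbb D$ is the open unit disk, $\overline{\mathbb D}$ its closure, and $\mathbb T$ the unit circle. An analytic function is called real if its Taylor coefficients at $0$ are real. Throughout, $R=r+1$, and $s$ is the reciprocal of the usual $z$-transform variable. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with all other data fixed. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

## II. Problem Formulation and Preliminaries

Consider the followers

$$
\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu_i(t-r)+E_ix_0(t),\\
y_{mi}(t)&=\bar C_ix_i(t)+\bar F_ix_0(t),\\
e_i(t)&=C_ix_i(t)+D_iu_i(t-r)+F_ix_0(t),\qquad i=1,\dots,N,
\end{aligned}\tag{1}
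$$

with state $x_i$, input $u_i$, measurement $y_{mi}$ and error $e_i$, all real and of arbitrary dimensions. References and disturbances are generated by the leader

$$x_0(t+1)=S_0x_0(t),\qquad y_{m0}=x_0.\tag{2}$$

Communication is described by a static digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$ with weights $a_{ij}$ and neighbor sets $\bar{\mathcal N}_i$ (see Appendix A). Its restriction to the followers is denoted by $\mathcal G$. We consider control laws of the form

$$
\begin{aligned}
u_i(t)&=k_i\big(\zeta_j(t),\,y_{mj}(t),\ j\in\bar{\mathcal N}_i\cup\{i\}\big),\\
\zeta_i(t+1)&=g_i\big(\zeta_j(t),\,\zeta_j(t-r),\,y_{mj}(t),\ j\in\bar{\mathcal N}_i\cup\{i\}\big),
\end{aligned}\tag{3}
$$

where $\zeta_i\in\mathbb R^{l_i}$, $\zeta_0$ is void, and $k_i$, $g_i$ are linear maps. These maps may be designed with full knowledge of the followers, the graph and $r$.

**Definition 2.1.** The control law (3) solves the cooperative output regulation problem if the closed-loop system is exponentially stable for $x_0=0$, and $e_i(t)\to0$ for all $i$ and all initial conditions. Over all such control laws, let $l_{\rm tot}(r)$ be the least value of $\sum_il_i$, and $l_{\max}(r)$ the least value of $\max_il_i$.

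**Assumption 2.1.** Each $(A_i,B_i)$ is stabilizable and each $(\bar C_i,A_i)$ is detectable.

**Assumption 2.2.** For each $i$, there are $X_i$, $U_i$ such that
$$X_iS_0=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i.$$

**Assumption 2.3.** Every follower is reachable from node $0$ in $\bar{\mathcal G}$.

**Assumption 2.4.** The eigenvalues of $S_0$ lie in $\overline{\mathbb D}$.

**Remark 2.1.** None of these assumptions involves $r$. By Corollary 3.1 of [3], under Assumptions 2.3 and 2.4 there is a real $\mu$ such that the distributed observer

$$\eta_i(t+1)=S_0\eta_i(t)+\mu S_0\sum_{j\in\bar{\mathcal N}_i}a_{ij}\big(\eta_j(t)-\eta_i(t)\big),\qquad\eta_0=x_0,\tag{4}$$

gives $\eta_i(t)-x_0(t)\to0$ exponentially.

**Definition 2.2.** For a real square matrix $A$, let $g(\lambda)=\dim\ker(\lambda I-A)$ and

$$L(A)=\max_\lambda\sqrt{g(\lambda)}\,\ln|\lambda|,\qquad\chi(A)=\min\{1,L(A)\}.$$

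The maximum is over the eigenvalues with $|\lambda|\ge1$, and it is $0$ if there is none. Let $k(A)$ be the number of distinct points $\lambda/|\lambda|$ given by these eigenvalues.

## III. The Closed-Loop Characteristic Function

For $x_0=0$, the closed-loop system has the form $\xi(t+1)=\mathcal A_0\xi(t)+\mathcal A_1\xi(t-r)$. It is exponentially stable if and only if

$$f(s)=\det(I-s\mathcal A_0-s^R\mathcal A_1)\tag{5}$$

has no zero in $\overline{\mathbb D}$. We first show that this forces a large dimension.

**Lemma 3.1.** Fix $\lambda$ with $|\lambda|>1$ and an integer $g\ge1$. The following holds for all sufficiently large $R$. If $\mathcal A_0,\mathcal A_1$ are $n\times n$ matrices, $\dim\ker(\lambda I-\mathcal A_0)\ge g$, and (5) has no zero in $\overline{\mathbb D}$, then

$$n\ge\frac R{700}\min\{1,\sqrt g\ln|\lambda|\}.$$

*Proof:* We may assume $n\le R$. Put $a=1/\lambda$ and $p=\ln|\lambda|$, and note that

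$$\tfrac12\min\{1,p\}\le1-|a|\le p.\tag{6}$$

Write $\det(I-s\mathcal A_0-w\mathcal A_1)=\sum_{j=0}^nP_j(s)w^j$. Then $\deg P_j\le n$, $P_0(0)=1$, and $f=\sum_js^{Rj}P_j$. In a suitable basis $I-a\mathcal A_0$ has $g$ zero columns, so

$$P_0(a)=\dots=P_{g-1}(a)=0.\tag{7}$$

*Step 1: Comparison of $f$ with $P_0$.* Let $\omega=P_0'/P_0-f'/f$, and let $\beta$ be the Blaschke product of the zeros of $P_0$ in $\mathbb D$. The function $\omega$ is a sum of at most $n+nR\le2R^2$ terms $\pm1/(s-z)$. Each of them satisfies $|\beta(s)/(s-z)|\le1/(1-|s|)$ in $\mathbb D$. Since $s^R$ divides $f-P_0$, the function $\beta\omega/s^{R-1}$ is analytic in $\mathbb D$. The maximum principle on $|s|\le1-1/R$ gives

$$|\beta(s)\omega(s)|\le6R^3|s|^{R-1},\qquad|s|\le1-1/R.\tag{8}$$

*Step 2: Small multiplicity.* For $0<x\le1/2$, consider the circle $|s-a|=x|1-\bar as|$. It encloses $a$, has length at most $2\pi$, and lies in $|s|\le1-(1-|a|)/3$. If it avoids the zeros of $P_0$, the argument principle gives a point on it where $|\omega|\ge1$. By (8), for large $R$ this point satisfies $\ln(1/|\beta|)\ge R(1-|a|)/4$.

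For each zero $z_i$ of $\beta$, put $x_i=|z_i-a|/|1-\bar az_i|$. By the triangle inequality for the pseudo-hyperbolic distance, the corresponding factor of $\beta$ has modulus at least $|x-x_i|$ on the circle. Hence

$$\sum_i\ln\frac1{|x-x_i|}\ge\frac{R(1-|a|)}4.$$

The mean of each term over $0<x\le1/2$ is at most $1+\ln4<3$. Therefore $n\ge R(1-|a|)/12$. By (6), this proves the lemma for $g<16$. From now on let $g\ge16$.

*Step 3: A nonnegative harmonic function.* Put $d=R^{-1/2}$ and $\gamma=e^{-d}$. By the Fejér–Riesz theorem, there is a polynomial $Q$ of degree at most $n$, with no zero in $|s|\le\gamma$, such that

$$|Q|^2=\sum_j\gamma^{2Rj}|P_j|^2\quad\text{on }|s|=\gamma.$$

The right side is positive because $f\ne0$. The vector $V$ with entries $V_j=\gamma^{Rj}P_j/Q$ has Euclidean norm $1$ on this circle, and at most $1$ inside it. Since $f/Q=\sum_j(s/\gamma)^{Rj}V_j$, the function

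$$\Psi=\ln\big(\sqrt{n+1}\,|Q/f|\big)$$

is harmonic and nonnegative on $|s|\le\gamma$. By (7),

$$\Psi(a)\ge gR(p-d).\tag{9}$$

*Step 4: Most directions are good.* Divide $\mathbb T$ into $R$ equal closed arcs, called cells. Call a cell $\mathcal I$ good if

$$\int_{\mathcal I}\Big\|\frac{d}{d\theta}V(\gamma e^{\mathrm i\theta})\Big\|\,d\theta\le\frac12\tag{10}$$

and, for all $\tau\in\mathcal I$ and $\gamma^2\le x\le\gamma$,

$$\ln\frac1{|\beta(x\tau)|}+\left|\ln\Big|\frac{P_0(\gamma^2\tau)}{P_0(\gamma\tau)}\Big|\right|+\left|\ln\Big|\frac{Q(\gamma^2\tau)}{Q(\gamma\tau)}\Big|\right|\le\frac{Rd}2.\tag{11}$$

We claim that at most $27n$ cells are not good. By Appendix B, the integral in (10) over the whole circle is at most $2\pi n$. So (10) fails for at most $13n$ cells.

For (11), let $\Lambda(y,\theta)=\frac12\ln(2\cosh y-2\cos\theta)$. It increases with $|y|$, and its mean over $\theta$ is $|y|/2$. For $|y_2|\ge|y_1|$, the difference $\Lambda(y_2,\theta)-\Lambda(y_1,\theta)$ is even in $\theta$ and nonincreasing on $[0,\pi]$. If $z=e^{-v+\mathrm i\theta_0}$ and $s=e^{-y+\mathrm i(\theta_0+\theta)}$, then

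$$\ln|s-z|=\Lambda(y-v,\theta)-\frac{y+v}2,\qquad\ln|1-\bar zs|=\Lambda(y+v,\theta)-\frac{y+v}2.$$

Thus a zero $z$ of $\beta$ contributes to the first term of (11) at most

$$\Lambda(v+2d,\theta)-\Lambda(\max\{v-2d,0\},\theta),$$

whose mean is at most $2d$. A zero $z$ of $P_0Q$ contributes to the other two terms at most

$$|\Lambda(2d-v,\theta)-\Lambda(d-v,\theta)|+d/2,$$

whose mean is at most $d$.

For each zero of $P_0Q$, discard a cell containing its direction and the two adjacent cells. This removes at most $6n$ cells. On each remaining cell, each of the above majorants is at most its average over the next cell in the direction of its zero. So the suprema of a majorant over the remaining cells add up to at most $R$ times its mean. Hence the suprema of the left side of (11) over these cells add up to at most $4ndR$, and (11) fails for at most $8n$ of them. This proves the claim.

*Step 5: No good cell is near $a$.* Let $\mathcal I$ be a good cell with initial angle $\theta_1$, and write $V(\theta)$ for $V(\gamma e^{\mathrm i\theta})$. On $\mathcal I$,

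$$\frac fQ(\gamma e^{\mathrm i\theta})=\sum_je^{\mathrm iRj\theta}V_j(\theta_1)+\int_{\theta_1}^\theta\sum_je^{\mathrm iRj\theta}V_j'(\theta')\,d\theta'.$$

The functions $e^{\mathrm iRj\theta}$ are orthonormal for the normalized length on $\mathcal I$. So the first sum has $L^2$ norm $1$. By Minkowski's inequality and (10), the second term has norm at most $1/2$. Hence $|f(\gamma\tau)|\ge|Q(\gamma\tau)|/2$ for some $\tau\in\mathcal I$.

By (8) and (11), $|\omega|\le6R^3e^{-(R/2-1)d}\le1$ on the segment from $\gamma^2\tau$ to $\gamma\tau$ when $R$ is large. So $\ln|f/P_0|$ changes by at most $1$ along this segment. Using (11) again, for large $R$,

$$\Psi(\gamma^2\tau)\le\ln(2\sqrt{n+1})+\frac{Rd}2+1\le Rd.$$

Harnack's inequality in the disk $|s|<\gamma$ gives

$$\Psi(a)\le\frac{4|\tau-a|^2}{(1-|a|^2/\gamma^2)(1-\gamma^2)}\,\Psi(\gamma^2\tau).$$

Since $1-\gamma^2=(2+o(1))d$, it follows from (9) and (6) that

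$$|\tau-a|^2\ge\big(\tfrac12-o(1)\big)\,gp(1-|a|^2)\ge\big(\tfrac12-o(1)\big)\,g(1-|a|)^2.$$

The length of a cell tends to zero. So, for large $R$, no good cell meets the set $\{\tau\in\mathbb T:|\tau-a|\le\frac12\sqrt g(1-|a|)\}$. As $g\ge16$, this set contains an arc of half-length $\min\{\pi,\frac14\sqrt g(1-|a|)\}$. By Step 4 and (6),

$$27n\cdot\frac{\pi}R\ge\frac18\min\{1,\sqrt g\,p\}.$$

Since $216\pi<700$, the lemma follows. $\Box$

We now turn to the construction of zero-free characteristic functions. Let $\mathcal T\subset\mathbb T$ be a set of $k\ge1$ points that is closed under conjugation, and fix numbers

$$0<\delta\le b\le\ell\le\frac1{10k},\qquad0<hb\le\ell^2.\tag{12}$$

Let $\mathbb D_\delta=\{|s|<e^\delta\}$. Let $\Phi$ be the bounded harmonic function on $\mathbb D_\delta$ whose boundary value is $h$ at angular distance at most $b$ from $\mathcal T$, and $0$ elsewhere. Then $0<\Phi<h$ on $\overline{\mathbb D}$. Let $\Theta$ be a real zero-free analytic function on $\mathbb D_\delta$ with $|\Theta|=e^{-R\Phi}$. Finally, put

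$$M=\lceil c_1\ell R\rceil,\qquad\Delta(s)=\prod_{\tau\in\mathcal T}\big(1-e^{-\delta-3\ell}\bar\tau s\big)^M,$$

where $c_1$ is the constant of the next lemma. The point of the lemma is that a dip of $|\Theta|$ with depth $h$ and width $b\le h$ costs a degree of the order of only $R\sqrt{hb}$.

**Lemma 3.2.** There is an absolute constant $c_1$ with the following property. Fix $J\ge1$. For every real analytic $G$ on $\mathbb D_\delta$ with $|G|\le1$, there are real polynomials $\varphi_0,\dots,\varphi_{J-1}$ of degree less than $kM$ such that, uniformly in $G$,

$$\Big|G-\sum_{j=0}^{J-1}s^{Rj}\frac{\varphi_j}\Delta\Big|\le R^{O(1)}\big(e^{-J\delta R}+|\Theta|^2\big)\quad\text{on }\mathbb T.\tag{13}$$

*Proof:* We regard $G$, $\Phi$, $\Theta$ and $\Delta$ as functions of $\sigma=e^{-\delta}s\in\mathbb D$. Let $\Omega$ be the Blaschke product with zeros of multiplicity $M$ at the points $e^{-3\ell}\tau$, $\tau\in\mathcal T$. It is real, and its denominator is $\Delta$. To each $\tau\in\mathcal T$ attach the box $\{|\sigma|\ge e^{-2\ell},\ |\arg(\sigma/\tau)|\le2\ell\}$, and put

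$$\Pi(\sigma)=\ell^2\sum_{\tau\in\mathcal T}\frac{1-|\sigma|^2}{|\sigma-\tau|^2}.$$

Outside the boxes, $|\sigma-\tau|$ is comparable to the distance from $\sigma$ to any point of $\mathbb T$ within angle $b$ of $\tau$. Also $|1-e^{-3\ell}\bar\tau\sigma|\lesssim|\sigma-\tau|$ there. The Poisson formula and $hb\le\ell^2$ therefore give $\Phi\lesssim\Pi$ outside the boxes. The inequality

$$\ln\Big|\frac{1-\bar z\sigma}{\sigma-z}\Big|\ge\frac{(1-|z|^2)(1-|\sigma|^2)}{2|1-\bar z\sigma|^2}$$

gives $c_1R\,\Pi\lesssim\ln(1/|\Omega|)$ on the same set. On the boundary of a box we also have $\ln(1/|\sigma|)\lesssim\Pi$.

Let $\Gamma$ be the boundary of the region obtained by removing the boxes from $\{|\sigma|<e^{-1/R}\}$. It encircles $0$ and has length $O(1)$. For a sufficiently large absolute $c_1$, the three estimates give

$$|\Omega|\le e\,|\sigma|^R|\Theta|^2\quad\text{on }\Gamma.\tag{14}$$

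Now let $G_0$ be a real function in the Hardy space $H^2$. The orthogonal complement of $\Omega H^2$ consists of the functions $\varphi/\Delta$ with $\deg\varphi<kM$. Thus $G_0=\varphi/\Delta+\Omega Y$, with $\varphi$ and $Y$ real and $\|Y\|_2\le\|G_0\|_2$. On $\Gamma$ we have $|Y|=O(\sqrt R)\|G_0\|_2$.

Let $T$ be the Taylor polynomial of degree $R-1$ of $\Omega Y/\Theta^2$. Computing its coefficients by Cauchy's formula on $\Gamma$ and using (14), we get $\|T\|_2=O(R)\|G_0\|_2$. The function $G_1=(\Omega Y-\Theta^2T)/\sigma^R$ is analytic, and $|\Theta|\le1$. Therefore

$$G_0=\frac\varphi\Delta+\sigma^RG_1+\Theta^2T,\qquad\|G_1\|_2+\|T\|_2=O(R)\|G_0\|_2.$$

Start with $G_0=G$ and apply this decomposition $J$ times. Evaluation on $|\sigma|=e^{-\delta}$ is bounded on $H^2$, so (13) follows once the constants $e^{-j\delta R}$ are absorbed into $\varphi_j$. $\Box$

**Lemma 3.3.** Let $w_0,\dots,w_m$ be nonzero real polynomials with $w_0(0)\neq0$ and with no common zero in $\overline{\mathbb D}$. For $a\in\overline{\mathbb D}$, put $g_a=\min\{j:w_j(a)\ne0\}$. Suppose that the zeros $a$ of $w_0$ in $\overline{\mathbb D}$ have at most $k$ distinct arguments and satisfy

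$$\sqrt{g_a}\,\ln(1/|a|)\le L$$

for some $L>0$. Then, for all large $R$, there are real polynomials $q_0,\dots,q_m$ of degree at most $\min\{1,\bar c(k)L\}R+O(1)$ such that $\sum_js^{Rj}w_jq_j$ has no zero in $\overline{\mathbb D}$. The constant $\bar c(k)\ge1$ depends only on $k$.

*Proof:* If $w_0$ has no zero in $\overline{\mathbb D}$, take $q_0=1$ and the other $q_j=0$. Otherwise, let $\mathcal T$ be the set of directions $a/|a|$ of these zeros. We may assume that it has exactly $k$ points.

*Step 1: Reduction to an approximation problem.* Let $\alpha$ be the monic polynomial whose zeros are those of $w_0\cdots w_m$ in $\overline{\mathbb D}$, with multiplicity. Factor it as $\alpha_0\cdots\alpha_m$, where $\alpha_j$ carries the zeros with $g_a=j$.

For $Y$ analytic near the zeros of $\alpha_j$, let $[Y]_j$ be the polynomial of degree less than $\deg\alpha$ that is divisible by $\alpha/\alpha_j$ and interpolates $Y$ at the zeros of $\alpha_j$, with multiplicity. By Cauchy's estimates, its coefficients are $O(\sup|Y|)$, the supremum being taken over any fixed neighborhood of these zeros.

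Let $\beta$ be either $1$ or the Blaschke product $s^{kM}\Delta(1/s)/\Delta(s)$, as specified below. Put

$$\pi_0=\Big[\frac\Theta{w_0}\Big]_0,\qquad\pi_j=\Big[\frac\Theta{\beta s^{Rj}w_j}\Big]_j\quad(j\ge1),$$

and define $G$ by

$$\Theta=w_0\pi_0+\beta\sum_{j=1}^ms^{Rj}w_j\pi_j+\alpha G.\tag{15}$$

The $\pi_j$ are real, the coefficients of $\pi_0$ are $O(1)$, and $G$ is analytic in $\mathbb D_\delta$.

Call a function depending on $R$ *approximable* if, uniformly on $\mathbb T$, it equals

$$\sum_{j=0}^ms^{Rj}\frac{\varphi_j}{\Delta^2}+o(|\Theta|)$$

with real polynomials $\varphi_j$ of degree at most $2kM+O(1)$. Suppose that $G$ is approximable, and replace it in (15) by this sum. By Rouché's theorem, the resulting right side has no zero in $\overline{\mathbb D}$ for large $R$. Multiply it by $\Delta^2w_0\cdots w_m/\alpha$, which has no zero there either. The product has the form $\sum_js^{Rj}w_jq_j$ with

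$$\deg q_j\le2kc_1\ell R+O(1).\tag{16}$$

The same algebra with $\Theta=\beta=\Delta=1$ gives the bound $R+O(1)$. In that case $G$ is a polynomial of degree at most $mR+O(1)$, so it equals $\sum_js^{Rj}\varphi_j$ exactly with $\deg\varphi_j<R$.

It therefore suffices to make $G$ approximable with $\ell/L$ bounded in terms of $k$. We may assume $\ell\le1/(10k)$ in the choices below. Otherwise $L$ is bounded below in terms of $k$, and the bound $R+O(1)$ proves the lemma.

*Step 2: Approximable functions.* Let $Y$ be real and analytic on $\mathbb D_\delta$, with $|Y|\le R^{O(1)}$. Since $0<\Phi<h$ on the compact set $\mathbb T$, the right side of (13) is exponentially small relative to $|\Theta|$ whenever $J\delta\ge h$. For $0\le j\le m$ we obtain two rules.

(F) If $(m+1-j)\delta\ge h$, then $s^{Rj}Y(s)$ and $\beta s^{Rj}Y(s)$ are approximable.

(B) If $(j+1)\delta\ge h$ and $\beta=s^{kM}\Delta(1/s)/\Delta(s)$, then $\beta s^{Rj}Y(1/s)$ is approximable.

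Rule (F) is (13) with $J=m+1-j$. For (B), use (13) at $1/s$ with $J=j+1$. On $\mathbb T$ we have $|\Theta(1/s)|=|\Theta(s)|$, and

$$\beta(s)\frac{\varphi(1/s)}{\Delta(1/s)}=\frac{s^{kM}\varphi(1/s)}{\Delta(s)}$$

has the required form.

We also need the size of $\Phi$ at a zero $a\in\overline{\mathbb D}$ of $w_0$. Put $p=\ln(1/|a|)$, so that $p\le L$. The harmonic measure at $a$ of the boundary arc of angular half-length $b$ centered in the direction of $a$ is $\frac2\pi\arctan\big(\coth\frac{p+\delta}2\tan\frac b2\big)$. Since $\frac2\pi\arctan x\ge x/(2+x)$ for $x\ge0$,

$$\Phi(a)\ge\frac{hb}{b+2(p+\delta)}.\tag{17}$$

Finally, the zeros and poles of the Blaschke product $\beta$ are at distance $\gtrsim\ell$ from the annulus $|\ln|s||\le2\ell$, and $|\beta|=1$ on $\mathbb T$. Integrating $\beta'/\beta$ along radii gives, for large $R$,

$$\big|\ln|\beta(s)|\big|\le c_2R\,\big|\ln|s|\big|\qquad\text{for }\big|\ln|s|\big|\le2\ell,\tag{18}$$

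where $c_2\ge1$ depends only on $k$. Fix $\kappa\ge1$, depending only on $k$, such that $\kappa^2>6(1+\kappa+4c_2)$.

*Step 3: The case $m<\kappa^2$.* Take

$$\beta=1,\qquad\delta=2mL,\qquad h=(m+1)\delta,\qquad b=\ell=12m\delta\le24\kappa^4L.$$

Then (12) holds, and (17) gives

$$\Phi(a)\ge(m+1)\delta\,\frac{4m}{4m+1}>\Big(m+\frac12\Big)\delta\ge g_a(p+\delta).$$

The inequality is strict, so $|\Theta/s^{Rj}|\le e^{-j\delta R}$ on a fixed neighborhood of the zeros of $\alpha_j$. The coefficients of $\pi_j$ are therefore $O(e^{-j\delta R})$. By (15) and the maximum principle, $G=O(1)$ on $\mathbb D_\delta$. Rule (F) with $j=0$ shows that $G$ is approximable.

*Step 4: The case $m\ge\kappa^2$.* Take for $\beta$ the Blaschke product, and let

$$\ell=\kappa L,\qquad b=\delta=\frac\ell{\sqrt m},\qquad h=\frac{m\delta}2.$$

Again (12) holds. We have $p+\delta\le2L$, $g_ap^2\le L^2$ and $g_ap\delta\le\kappa L^2$. Hence

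$$(p+\delta)\big(g_ap+c_2(p+\delta)\big)\le(1+\kappa+4c_2)L^2<\frac{\ell^2}6.$$

By (17),

$$\Phi(a)\ge\frac{\ell^2}{6(p+\delta)}>g_ap+c_2p+c_2\delta.$$

Together with (18), this shows that the coefficients of $\pi_j$ are $O(e^{-c_2\delta R})$ for $j\ge1$.

Divide with remainder:

$$\sum_{j\ge1}s^{Rj}w_j\pi_j=\pi_*-\alpha Z,\qquad\deg\pi_*<\deg\alpha.$$

The zeros of $\alpha$ lie in $\overline{\mathbb D}$ and the dividend has degree $O(R)$. So the division enlarges coefficients by a factor of at most $R^{O(1)}$, and those of $\pi_*$ and $Z$ are at most $R^{O(1)}e^{-c_2\delta R}$. By (15),

$$G=\frac{\Theta-w_0\pi_0-\beta\pi_*}\alpha+\beta Z.$$

The first term is analytic on $\mathbb D_\delta$. By (18) and the maximum principle it is at most $R^{O(1)}$ there, so it is approximable by (F).

For the second term, write $Z=\sum_{j=0}^ms^{Rj}Z_j$ with $\deg Z_j<R$. Since $c_2\ge1$, both $Z_j(s)$ and $s^RZ_j(1/s)$ are at most $R^{O(1)}$ on $\mathbb D_\delta$. Each term $\beta s^{Rj}Z_j$ is approximable:

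- for $j\le m/2$, by (F);
- for $m/2<j<m$, by (B) with index $j+1$ and $Y(s)=s^RZ_j(1/s)$;
- for $j=m$, because $\deg Z_m=O(1)$.

Thus $G$ is approximable in both cases, and (16) completes the proof. $\Box$

## IV. Main Results

We first consider one multivariable plant and a centralized controller:

$$x(t+1)=Ax(t)+Bu(t-r),\qquad y(t)=\bar Cx(t),\tag{19}$$

$$\zeta(t+1)=K_1\zeta(t)+K_2\zeta(t-r)+K_3y(t),\qquad u(t)=K_4\zeta(t)+K_5y(t).\tag{20}$$

The order of (20) is the dimension of $\zeta$.

**Theorem 4.1.** Let $(A,B)$ be stabilizable and $(\bar C,A)$ detectable. Let $\nu(r)$ be the least order of a real controller (20) that exponentially stabilizes (19). Then

$$\frac{\chi(A)}{700}\le\liminf_{r\to\infty}\frac{\nu(r)}r\le\limsup_{r\to\infty}\frac{\nu(r)}r\le\min\big\{1,\ \bar c(k(A))\,\chi(A)\big\}.$$

The same bounds hold if $K_2=0$ is required.

*Proof:* The closed-loop system has the characteristic function (5) with

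$$\mathcal A_0=\begin{bmatrix}A&0\\K_3\bar C&K_1\end{bmatrix},\qquad\mathcal A_1=\begin{bmatrix}BK_5\bar C&BK_4\\0&K_2\end{bmatrix}.$$

A left eigenvector of $A$, extended by zeros, is a left eigenvector of $\mathcal A_0$. The dimension of $x$ is fixed, so Lemma 3.1 gives the lower bound.

For the upper bound, we may assume that $A$ has an eigenvalue with $|\lambda|\ge1$. The plant has the transfer function $s^RW(s)$, where $W(s)=\bar C(I-sA)^{-1}B$. Let $m$ be the normal rank of $W$. By the Smith–McMillan form [12], there are real polynomial matrices $T_1(s)$ and $T_2(s)$ such that

$$T_1WT_2=\operatorname{diag}(\varepsilon_1/\psi_1,\dots,\varepsilon_m/\psi_m),$$

where $\varepsilon_i$ and $\psi_i$ are nonzero coprime polynomials and $\psi_{i+1}$ divides $\psi_i$.

By stabilizability and detectability, $A$ has the same Jordan structure as a minimal realization at every $|\lambda|\ge1$. Consequently, $\det(I-sA)/(\psi_1\cdots\psi_m)$ is a polynomial without zeros in $\overline{\mathbb D}$. Moreover, for such $\lambda$, we have $\psi_i(1/\lambda)=0$ exactly when $i\le g(\lambda)$. Put

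$$w_j=\varepsilon_1\cdots\varepsilon_j\,\psi_{j+1}\cdots\psi_m,\qquad j=0,\dots,m.$$

The zeros of $w_0$ in $\overline{\mathbb D}$ are the reciprocals of the eigenvalues with $|\lambda|\ge1$. By coprimeness, $w_{g(\lambda)}(1/\lambda)\ne0$. So Lemma 3.3 applies with $k=k(A)$ and any $L>L(A)$. Let $q_0,\dots,q_m$ be the resulting polynomials. Evaluation at $s=0$ shows that $q_0(0)\ne0$, and we normalize $q_0(0)=1$.

Treating $s$ as the unit delay, define the controller by $\tilde y=T_1y$, $u=T_2\tilde u$, and

$$\tilde u_1=-\sum_{j=1}^m\frac{q_j}{q_0}\tilde y_j,\qquad\tilde u_{j+1}=\tilde y_j\quad(1\le j<m).\tag{21}$$

The matrices $T_1$ and $T_2$ are finite impulse response filters of order $O(1)$. The first equation of (21) has one output, so its observer canonical form has order $\max_j\deg q_j$. The whole controller is therefore of the form (20) with $K_2=0$, order $\max_j\deg q_j+O(1)$, and $\det(I-sK_1)=q_0$.

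Along the chain, the transfer function from $\tilde u_1$ to $\tilde y_j$ is $s^{Rj}w_j/w_0$. The Schur complement formula gives

$$f=\det(I-sA)\,q_0\Big(1+\sum_{j=1}^ms^{Rj}\frac{w_jq_j}{w_0q_0}\Big)=\frac{\det(I-sA)}{w_0}\sum_{j=0}^ms^{Rj}w_jq_j.$$

This function has no zero in $\overline{\mathbb D}$. Letting $L$ decrease to $L(A)$ proves the upper bound. $\Box$

We return to the multi-agent system. For a strongly connected component $\mathcal C$ of $\mathcal G$, let $A_{\mathcal C}$ be the block diagonal matrix of the $A_i$, $i\in\mathcal C$, and put

$$\chi_{\mathcal C}=\chi(A_{\mathcal C}),\qquad\bar\chi_{\mathcal C}=\min\{1,\ \bar c(k(A_{\mathcal C}))\,\chi_{\mathcal C}\}.$$

The geometric multiplicity of $\lambda$ in $A_{\mathcal C}$ is the sum of those in the $A_i$.

**Theorem 4.2.** Under Assumptions 2.1–2.4, with the followers, the leader and the graph fixed, as $r\to\infty$,

$$\frac1{700}\sum_{\mathcal C}\chi_{\mathcal C}-o(1)\le\frac{l_{\rm tot}(r)}r\le\sum_{\mathcal C}\bar\chi_{\mathcal C}+o(1),$$

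$$\frac1{700}\max_{\mathcal C}\frac{\chi_{\mathcal C}}{|\mathcal C|}-o(1)\le\frac{l_{\max}(r)}r\le\max_{\mathcal C}\frac{\bar\chi_{\mathcal C}}{|\mathcal C|}+o(1).$$

Both upper bounds are attained by one control law that does not use the delayed states $\zeta_j(t-r)$.

*Proof:* Set $x_0=0$ and list the components in topological order. Then $\mathcal A_0$ and $\mathcal A_1$ are block triangular, so each diagonal block of a stable closed-loop system is stable. The block of $\mathcal C$ is the direct sum of its followers, connected to a controller (20) of order $\sum_{i\in\mathcal C}l_i$. By Theorem 4.1, this order is at least $(\chi_{\mathcal C}/700-o(1))r$. Both lower bounds follow.

For the upper bounds, run the observer (4) and put

$$u_i=U_iS_0^r\eta_i+\bar u_i,\qquad\bar y_i=y_{mi}-(\bar C_iX_i+\bar F_i)\eta_i.$$

Let $\bar x_i=x_i-X_ix_0$ and $\tilde\eta_i=\eta_i-x_0$. By Assumption 2.2, for $t\ge r$,

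$$
\begin{aligned}
\bar x_i(t+1)&=A_i\bar x_i(t)+B_i\bar u_i(t-r)+B_iU_iS_0^r\tilde\eta_i(t-r),\\
\bar y_i(t)&=\bar C_i\bar x_i(t)-(\bar C_iX_i+\bar F_i)\tilde\eta_i(t),\\
e_i(t)&=C_i\bar x_i(t)+D_i\bar u_i(t-r)+D_iU_iS_0^r\tilde\eta_i(t-r).
\end{aligned}
$$

The system of the $\tilde\eta_i$ is autonomous and exponentially stable. It thus suffices to stabilize each component from $\bar y$ to $\bar u$ when $\tilde\eta=0$.

Apply Theorem 4.1 to the direct sum of the followers in $\mathcal C$, with the delay $r+2N$. This gives a stabilizing controller with $K_2=0$ and order $\nu\le(\bar\chi_{\mathcal C}+o(1))r$. Stability survives small perturbations, so we may assume that $K_1$ has distinct eigenvalues. In a suitable real basis, $K_1$ is then block diagonal with blocks of size at most two. Hence the controller is a sum of $|\mathcal C|$ parallel controllers, each of order at most $\nu/|\mathcal C|+2$, whose orders add up to $\nu$. Assign one of them to each follower.

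Any two followers in $\mathcal C$ are joined in each direction by a path of length less than $N$. Forward every $\bar y_j$ to every follower in $\mathcal C$ through registers along such a path, and pad the path so that the delay is exactly $N$. In the same way, forward the contribution of each parallel controller to $\bar u_j$ to follower $j$, which adds the contributions. This implements the controller with the additional delay $2N$ for which it was designed.

The resulting control law has the form (3). The registers and the observer (4) use a number of states independent of $r$, and both upper bounds follow. $\Box$

In the next statement, $X(r)\asymp Y(r)$ means that the lower and upper limits of $X(r)/Y(r)$ lie between positive constants that depend only on $k(\operatorname{diag}(A_1,\dots,A_N))$.

**Corollary 4.1.** Under Assumptions 2.1–2.4, suppose that each follower has one input, and that the largest spectral radius $\rho$ of the $A_i$ exceeds $1$.

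*Case (i):* If the $A_i$ are equal and $\mathcal G$ is acyclic, then $l_{\rm tot}(r)\asymp rN\min\{1,\ln\rho\}$.

*Case (ii):* If the $A_i$ are equal and $\mathcal G$ is strongly connected, then

$$l_{\rm tot}(r)\asymp r\min\{1,\sqrt N\ln\rho\},\qquad l_{\max}(r)\asymp r\min\Big\{\frac1N,\frac{\ln\rho}{\sqrt N}\Big\}.$$

*Case (iii):* If no two followers share an eigenvalue outside $\overline{\mathbb D}$ and $\mathcal G$ is strongly connected, then $l_{\rm tot}(r)\asymp r\min\{1,\ln\rho\}$.

*Proof:* For a stabilizable single-input pair, every eigenvalue with $|\lambda|\ge1$ has geometric multiplicity one. In Case (i) there are $N$ components with $g=1$. In Cases (ii) and (iii) there is one component, with $g=N$ and $g=1$ respectively at the eigenvalues outside $\overline{\mathbb D}$. Apply Theorem 4.2. $\Box$

**Remark 4.1.** In Cases (i) and (ii), the constants depend only on $k(A_1)$, and not on $N$, $\rho$ or the graph. In all cases they are absolute if the eigenvalues on or outside the unit circle are real.

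**Remark 4.2.** The bounds are asymptotic in $r$. The $o(1)$ terms depend on the followers and on $N$, which is why an arbitrarily small change of the eigenvalues can turn Case (ii) into Case (iii). The results concern nominal stability. We claim no bound on the gains, the transients or the robustness margins, and no lower bound for time-varying or nonlinear controllers.

## V. An Example

The following example makes the chain (21) explicit in the range where the upper bound equals $r$. Consider

$$x_i(t+1)=\rho x_i(t)+u_i(t-r),\qquad y_{mi}=x_i,\qquad e_i=x_i-x_0,$$

with $\rho>1$ and a constant leader. Let every follower hear the leader, so that no observer is needed. With $u_i=(1-\rho)x_0+\bar u_i$, we have $e_i(t+1)=\rho e_i(t)+\bar u_i(t-r)$. Suppose also that follower $i+1$ hears follower $i$, and that follower $1$ hears all the others.

Here $m=N$ and $w_j=(1-\rho s)^{N-j}$. Put $v_0=1$. For $j<N$, let $q_j$ be the Taylor polynomial of degree $r$ of $v_j/w_j$, and let

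$$v_{j+1}=\frac{v_j-w_jq_j}{s^{r+1}}.$$

By induction $\deg v_j\le N-j$, so $q_N=v_N$ is a constant, and $\sum_js^{(r+1)j}w_jq_j=1$. The controller (21), with $\tilde y=e$ and $\tilde u=\bar u$, therefore drives all errors to zero in finite time. It has $r$ states in total, for every $N$.

For $N=2$, $r=2$ and $\rho=2$, the identity is

$$(1-2s)^2(1+4s+12s^2)+s^3(1-2s)(32+16s+32s^2)+64s^6=1,$$

and the control law, with $\zeta_1=(\zeta_{11},\zeta_{12})$, is

$$
\begin{aligned}
\bar u_1&=\zeta_{11}-32e_1-64e_2,\qquad\bar u_2=e_1,\\
\zeta_{11}(t+1)&=\zeta_{12}(t)-4\bar u_1(t)-16e_1(t),\\
\zeta_{12}(t+1)&=-12\bar u_1(t)-32e_1(t).
\end{aligned}
$$

It has two states, whereas two separate predictors have four.

By Corollary 4.1, for long delays this design is optimal up to an absolute factor when $\sqrt N\ln\rho\ge1$. When $\sqrt N\ln\rho$ is small, the same chain with the polynomials of Lemma 3.3 needs only of the order of $r\sqrt N\ln\rho$ states. If the links from the other followers to follower $1$ are removed, then $\mathcal G$ is acyclic, and the necessary memory rises to the order of $rN\min\{1,\ln\rho\}$.

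## VI. Conclusion

We have determined, up to constant factors, the memory that a linear time-invariant distributed control law needs to regulate exponentially unstable followers through a long common input delay. It is additive over the strongly connected components of the graph. Within a component, it grows like the square root of the multiplicity of an unstable eigenvalue until it reaches the order of the delay. The exact constants, the case of unequal delays, and the memory needed for a prescribed robustness margin remain open.

## Appendix

### A. Graph

Node $j$ is a neighbor of node $i$ if $(j,i)$ is an edge. In that case $a_{ij}>0$, and otherwise $a_{ij}=0$. A node is reachable from another if a directed path leads to it. A strongly connected component is a maximal set of mutually reachable nodes, possibly a single node. The components can be listed so that every edge between two of them points forward, and such a list is called a topological order. In an acyclic graph, every component is a single node.

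### B. A Bernstein Inequality

The following inequality for rational functions is known [13]. We include a short proof. Let $P$ and $Q$ have degree at most $n$, let $Q$ have no zero in $\overline{\mathbb D}$, and let $\phi=P/Q$ satisfy $|\phi|\le1$ on $\overline{\mathbb D}$. Then

$$|\phi'(s)|\le n-2\operatorname{Re}\frac{sQ'(s)}{Q(s)},\qquad s\in\mathbb T.\tag{22}$$

Indeed, for $|c|>1$ the polynomial $P-cQ$ has no zero in $\overline{\mathbb D}$. Each of its zeros $z$ satisfies $\operatorname{Re}\frac s{s-z}\le\frac12$ on $\mathbb T$, so

$$\operatorname{Re}\frac{s\phi'}{\phi-c}\le\frac n2-\operatorname{Re}\frac{sQ'}Q.$$

For a given $s$, choose $c$ so that $\phi(s)-c$ has the argument of $s\phi'(s)$ and a modulus greater than $2$. Letting this modulus decrease to $2$ gives (22).

The right side of (22) does not depend on $P$, and its mean over $\mathbb T$ is $n$. In Lemma 3.1, apply (22) to the inner products of $V(\gamma s)$ with constant unit vectors. It follows that the curve $\theta\mapsto V(\gamma e^{\mathrm i\theta})$ has length at most $2\pi n$.

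## References

[1] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, no. 3, pp. 486–505, 1977.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 4, pp. 1062–1066, 2012.

[3] Y. Yan and J. Huang, "Cooperative output regulation of discrete-time linear time-delay multi-agent systems," arXiv preprint, Oct. 2015.

[4] Z. Lin, "On asymptotic stabilizability of discrete-time linear systems with delayed input," *Commun. Inf. Syst.*, vol. 7, no. 3, pp. 227–264, 2007.

[5] I. Karafyllis and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays," arXiv:1212.0767, 2012.

[6] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, no. 1, pp. 34–43, 1970.

[7] N. T. Dinh, B. H. Nguyen, A. Peregudin, and E. Dogadin, "Robust data-driven output feedback for systems with unknown input delays," arXiv:2611.00841, 2026.

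[8] Q.-G. Wang, T. H. Lee, and J.-B. He, "Towards minimal-order stabilizers for all-pole plants," *Syst. Control Lett.*, vol. 31, no. 1, pp. 49–57, 1997.

[9] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, vol. 52, no. 7, pp. 1194–1207, 2007.

[10] P. Turán, *On a New Method of Analysis and Its Applications*. New York: Wiley, 1984.

[11] L. V. Ahlfors, *Conformal Invariants: Topics in Geometric Function Theory*. New York: McGraw-Hill, 1973.

[12] T. Kailath, *Linear Systems*. Englewood Cliffs, NJ: Prentice-Hall, 1980.

[13] X. Li, R. N. Mohapatra, and R. S. Rodriguez, "Bernstein-type inequalities for rational functions with prescribed poles," *J. London Math. Soc.*, vol. 51, no. 3, pp. 523–531, 1995.
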